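# Separating Models of Learning with Faulty Labels under General Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much hardness of learning from noisy labels can be derived from general assumptions, such as the existence of one-way functions, in Valiant's distribution-free PAC model. We consider two kinds of noise. Under random classification noise every label is flipped with probability exactly $\eta$. Under Massart noise the probability may depend on the point and is at most $\eta$.

We prove that one-way functions suffice to separate these models. We construct a class that is efficiently learnable with random classification noise of any rate below $1/2$, and for which the best error efficiently achievable under Massart noise is exactly $\eta$. This holds even when the target itself has polynomially small error. The separation known before rests on the subexponential hardness of learning with errors.

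We also prove that no relativizing argument can raise the bound $\eta$. There is an oracle relative to which exponentially secure public-key encryption exists, and yet *every* efficiently PAC learnable class is efficiently learnable to error $\eta+\epsilon$ under Massart noise.

*Key words:* PAC learning, classification noise, Massart noise, one-way function, relativization.

## 1 Introduction

What wrong labels cost an efficient learner is a basic question of learning theory, and the known answers rest mostly on the conjectured hardness of particular algebraic problems. We study this question for two standard models of faulty labels. The first is the *random classification noise* of Angluin and Laird [2], in which each label is flipped independently with probability $\eta<1/2$. Kearns showed that every statistical query algorithm tolerates such noise [23], and Blum, Frieze, Kannan, and Vempala showed that halfspaces can be learned in its presence [7]. Parities are the standard example of a learnable class that is believed to become hard [8,9].

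Feldman and Shah used this belief to separate incomplete from noisy membership queries [15]. Their construction makes queries behave like random examples and then invokes the hardness of noisy parities. They asked whether a general complexity-theoretic assumption could be used instead. We pursue this question in the setting where their assumption enters, that of random examples. If a class is learnable from correct examples, how large an error can general assumptions force on a learner whose examples are noisy?

The second model, due to Sloan [29] and now named after Massart [24], lets an adversary choose a flipping probability $\eta(x)\le\eta$ for each point. The error of the target on noisy examples, denoted OPT, can then be far below $\eta$. Nevertheless, the general algorithms for this model stop at error $\eta+\epsilon$. This is true of the halfspace learner of Diakonikolas, Gouleakis, and Tzamos [11] and of the boosting algorithm of Diakonikolas et al. [12]. The latter work also proves a matching lower bound for black-box boosters, which does not separate the two noise models. Statistical query lower bounds for halfspaces were given in [10,13,25]. Diakonikolas, Kane, Manurangsi, and Ren proved that error $\Omega(\eta)$ is unavoidable for efficient halfspace learners if learning with errors is subexponentially hard [14]. Together with [7], this separates the two models. To our knowledge, no distribution-free separation was known under a general assumption.

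Our first result gives such a separation, with a sharp bound on the error. Below, $d$ is the number of variables.

**Theorem 1.1** *If one-way functions exist, then there is a class $\mathcal C$ of polynomial-size circuits with the following properties.*

1. *For every $\eta<1/2$, $\mathcal C$ is efficiently learnable to error $\eta+\epsilon$ under Massart noise of rate $\eta$. In particular, $\mathcal C$ is efficiently PAC learnable with random classification noise.*
2. *For every rational $\eta\in(0,1/2)$, no efficient algorithm achieves error $\eta-1/\mathrm{poly}(d)$ on $\mathcal C$ under Massart noise of rate $\eta$, even when $\mathrm{OPT}\le d^{-\Omega(1)}$.*

Noisy parities are believed to be much harder than this, since they appear to rule out any error noticeably below $1/2$. One might expect a better construction to obtain the same from one-way functions, or at least from public-key cryptography. Our second result shows that relativizing techniques cannot exceed $\eta$ by even an inverse polynomial.

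**Theorem 1.2** *There is an oracle relative to which both of the following hold.*

1. *There is a public-key encryption scheme secure against circuits of exponential size. In particular, one-way functions exist.*
2. *Every efficiently PAC learnable class is efficiently learnable to error $\eta+\epsilon$ under Massart noise of rate $\eta$, for every $\eta<1/2$.*

The proof of Theorem 1.1 relativizes, so the two bounds meet. The largest error that one-way functions or public-key encryption can force on a learnable class by a relativizing argument is exactly $\eta$. Such arguments include all fully black-box reductions [26].

The closest earlier uses of one-way functions are Blum's separation of PAC from mistake-bound learning [6] and the separation of malicious from nasty noise by Blanc, Huang, Malkin, and Servedio [5]. The latter also combines pseudorandom functions with list decoding, but it concerns a fixed distribution, where the key can be stored in a designated part of the domain. On the side of barriers, Garg, Gunn, and Wang showed that pseudorandom codes tolerating constant noise have no black-box construction from generic primitives [16]. Their argument concerns a decoder that holds a secret key, and does not give a learning algorithm.

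In the proof of Theorem 1.1 the target is a pseudorandom function that is forced to be negative on a sparse set of *blocked* points. As in [15], the concept carries an encoding of its own key. Here the encoding is the location of the blocked points, and it can be read under any distribution. If blocked points have noticeable weight, the learner finds a purely negative region. If they do not, the gaps that they leave reveal the key. A Massart adversary flips labels only on blocked points and makes them look like all other points. Since a pseudorandom function need not stay secure when its values are mixed with information about its key, we follow Blum [6] in ordering the domain. Each point encodes only keys that govern later points.

Theorem 1.2 follows from a structure theorem. We run the noise-free learner on the sample points with *random* labels and record its likely oracle queries. We show that these answers alone determine a small family of partial labelings of the sample, such that every concept in the class agrees exactly with one of them. Otherwise, some reweighting of the correctly labeled sample would look randomly labeled to the learner, and the learner would fail on it. The noisy labels are used only to choose among the partial labelings.

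### 1.1 Organization

Section 2 defines the models and reduces learning with Massart noise to the generation of partial labelings. Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4.

## 2 Preliminaries

Concepts are functions $c:\{0,1\}^d\to\{-1,1\}$. A learner is given $d$, a bound $s$ on the size of the target, and parameters $\epsilon,\delta$. It *PAC learns* $\mathcal C$ [31] if for every $c\in\mathcal C$ and every distribution $\mathcal D$, given examples $\langle x,c(x)\rangle$ with $x\sim\mathcal D$, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $\Pr_{\mathcal D}[h\ne c]\le\epsilon$. It is *efficient* if both it and $h$ run in time polynomial in $d,s,1/\epsilon,1/\delta$. All learning in this paper is distribution-free. Relative to an oracle, concepts, learners and hypotheses may all use the oracle.

### 2.1 Noisy Example Oracles

Under *Massart noise of rate $\eta$* there is an unknown function $\eta(x)\in[0,\eta]$. An example is produced by drawing $x\sim\mathcal D$ and flipping $c(x)$ with probability $\eta(x)$, independently of other examples. *Random classification noise* is the case $\eta(x)\equiv\eta$. We write $\mathrm{err}(h)$ for the probability that $h$ disagrees with the label of a noisy example, and $\mathrm{OPT}=\mathrm{err}(c)$.

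**Definition 2.1** *An algorithm* learns $\mathcal C$ to error $\eta+\epsilon$ under Massart noise *if for every $c\in\mathcal C$, every $\mathcal D$ and every noise function bounded by $\eta$, it outputs with probability at least $1-\delta$ a hypothesis with $\mathrm{err}(h)\le\eta+\epsilon$.*

We have $\mathrm{err}(h)-\mathrm{OPT}=\mathbf E[(1-2\eta(x))\mathbf 1_{h(x)\ne c(x)}]$. Thus PAC learning in the presence of noise, where time polynomial in $1/(1-2\eta)$ is allowed, is equivalent to reaching error $\mathrm{OPT}+\epsilon$. For random classification noise $\mathrm{OPT}=\eta$, so an algorithm as in Definition 2.1 is a PAC learner in that model.

### 2.2 Rule Generators

Let $S=(x_1,\dots,x_m)$ be a list of points, with repetitions allowed. A *rule* for $S$ is a partial labeling $p\in\{-1,0,1\}^m$, and $|p|$ is the number of its nonzero entries. A concept $c$ *agrees* with $p$ if $p_i=c(x_i)$ whenever $p_i\ne0$.

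**Definition 2.2** *A class $\mathcal C$ has an* efficient rule generator *if from $d$, $s$ and $\epsilon\le1/10$ one can efficiently compute $\gamma\in(0,1]$, $\ell\ge1$ and an integer $M=\mathrm{poly}(d,s,1/\epsilon)$ with*
$$M\ge 40\,\ell/(\gamma^3\epsilon^5), \tag{1}$$
*and every list $S$ of $m$ points, $1\le m\le M$, is assigned a family $\mathcal R(S)$ of rules such that:*

1. *$|\mathcal R(S)|\le2^\ell$, and $|p|\ge\gamma m$ for every $p\in\mathcal R(S)$;*
2. *every $c\in\mathcal C$ of size at most $s$ agrees with some $p\in\mathcal R(S)$;*
3. *a deterministic polynomial-time algorithm, given $S$ and $z\in\{-2,0,2\}^m$, finds a rule $p\in\mathcal R(S)$ maximizing $(p\cdot z)/|p|$.*

The family $\mathcal R(S)$ does not depend on any labels. It plays a role similar to that of a family of hypergraph containers [3,28]. The next lemma uses greedy covering as in Rivest's algorithm for decision lists [27], which is also how error $\eta+\epsilon$ is reached in [11].

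**Lemma 2.3** *If $\mathcal C$ has an efficient rule generator, then $\mathcal C$ is efficiently learnable to error $\eta+\epsilon$ under Massart noise. The learner does not need to know $\eta$.*

**Proof:** For a list $X$ of $M$ points and $z\in\{-2,0,2\}^M$, define $P(X,z)\in\{-1,1\}^M$ as follows. While more than $\epsilon M$ positions are unlabeled, let $S$ be the sublist at those positions, find $p\in\mathcal R(S)$ maximizing $(p\cdot z)/|p|$, and assign its labels. Here rules are padded with zeros to length $M$. At the end, label the remaining positions $+1$.

Each round labels at least $\gamma\epsilon M$ positions, so there are at most $1/(\gamma\epsilon)$ rounds. Let $\mathcal P(X)$ consist of all candidate rules and all final labelings that arise under some sequence of choices of rules. This set depends only on $X$ and has at most $2^{(\ell+2)/(\gamma\epsilon)}$ elements.

Draw $M$ noisy examples $\langle x_i,y_i\rangle$ and independent fair bits $b_i\in\{0,1\}$. Put $z_i=2b_iy_i$ and $z'_i=2(1-b_i)y_i$. Given $X$, each of $z,z'$ has independent coordinates in $[-2,2]$ with means $\mu_i=(1-2\eta(x_i))c(x_i)$. By Hoeffding's inequality and (1), the bounds
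$$|p\cdot(z-\mu)|\le\gamma\epsilon^2M,\qquad |p\cdot(z'-\mu)|\le\gamma\epsilon^2M\qquad\text{for all }p\in\mathcal P(X) \tag{2}$$
fail with probability at most $4\cdot2^{(\ell+2)/(\gamma\epsilon)}e^{-\gamma^2\epsilon^4M/8}\le4e^{-2/\epsilon}\le\epsilon$.

Assume (2) and let $\rho=1-2\eta$. For a candidate rule $p$, the deviation in (2) is at most $\epsilon|p|$. In each round some candidate $p^*$ agrees with $c$, and so $p^*\cdot\mu\ge\rho|p^*|$. The chosen rule therefore satisfies $p\cdot\mu\ge(\rho-2\epsilon)|p|$. Summing over the rounds and accounting for the leftover positions gives $P\cdot\mu\ge(\rho-4\epsilon)M$. Hence $P\cdot z'\ge(\rho-5\epsilon)M$. Since $P\cdot z'\ge-2M$ always,
$$\frac1M\sum_{i}\mathbf E[P_iy_i\mid b_i=0]=\frac1M\mathbf E[P\cdot z']\ge\rho-8\epsilon. \tag{3}$$

The learner picks a uniform position $i$, sets $z_i=0$, and draws examples and bits for all other positions. Its hypothesis $h(x)$ puts $x$ at position $i$ and returns $P(X,z)_i$. By (3), $\mathbf E[\mathrm{err}(h)]\le\eta+4\epsilon$. By Markov's inequality, $\mathrm{err}(h)\le\eta+5\epsilon$ with probability at least $\epsilon$. Generate $O(\epsilon^{-1}\log(2/\delta))$ such hypotheses and keep the best on a fresh noisy sample. Its error is at most $\eta+6\epsilon$ with probability $1-\delta$. Rescaling $\epsilon$ completes the proof. □

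## 3 Separation of Random from Massart Noise Models

We need two known facts. One-way functions yield a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{2n}$ [19]. We regard strings of length at most $n$ as nodes of a binary tree, and write $v\preceq u$ if $v$ is a prefix of $u$. A key $\kappa\in\{0,1\}^n$ at the root determines keys at all nodes by $(\kappa_{v0},\kappa_{v1})=G(\kappa_v)$. Replacing the $n$ applications of $G$ along one path by random strings, from the top down, gives the following.

**Lemma 3.1 ([17])** *Let $\kappa$ be uniform and let the leaf $u$ be chosen efficiently and independently of $\kappa$. Then $\kappa_u$ and the keys of the $n$ siblings of nodes on the path to $u$ are jointly indistinguishable from $n+1$ independent uniform strings.*

**Lemma 3.2 ([18])** *Given a set $\Lambda\subseteq\mathbb F\times\mathbb F$, one can list, in time polynomial in $|\mathbb F|$ and $n$, all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{n|\Lambda|}$ points of $\Lambda$.*

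The idea is that the points below a left child $v0$ encode the key of the right child $v1$. We write that key as a Reed–Solomon codeword. Each point names one symbol for every position of the codeword, and it is blocked if one of these symbols is correct. An unblocked point thus excludes one value at every position. With suitably random names, *any* sufficiently large set of unblocked points excludes so many values that Lemma 3.2 applies. The following theorem implies Theorem 1.1.

**Theorem 3.3** *Assume that one-way functions exist. There is a class $\mathcal C=\bigcup_n\mathcal C_n$, where $\mathcal C_n$ consists of circuits of size $\mathrm{poly}(n)$ on $\mathrm{poly}(n)$ variables, that has an efficient rule generator and satisfies the following. For every rational $\eta\in(0,1/2)$ and constant $a$, no polynomial-time algorithm achieves error $\eta-n^{-a}$ with probability $2/3$ on all instances with Massart noise of rate $\eta$ and $\mathrm{OPT}\le1/n$.*

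**Proof:** Let $n\ge5$ and $B=8n^4$. Let $q$ be the power of two in $[2n^2B,4n^2B)$, and put $Q=Bq$. Identify $[B]$ with a subset of $\mathbb F=\mathrm{GF}(q)$. For a key $\kappa$, let $f_\kappa$ be the polynomial of degree less than $n$ whose coefficients are the bits of $\kappa$, and let
$$\Gamma(\kappa)=\{(j,f_\kappa(j)):j\in[B]\}.$$

Fix a standard $BQ$-wise independent family of functions $H_\sigma:\{0,1\}^n\times[B]\to\mathbb F$, indexed by *seeds* $\sigma$ of polynomial length. For a given seed, a string $u$ *hits* the $B$ pairs $(j,H_\sigma(u,j))$. It hits a set of pairs if it hits one of its elements. The seed is *good* if for every $\Lambda\subseteq[B]\times\mathbb F$ with $|\Lambda|\ge nq$, fewer than $Q$ strings fail to hit $\Lambda$.

For a fixed such $\Lambda$ and $Q$ fixed distinct strings, the probability over $\sigma$ that none of them hits $\Lambda$ is at most $e^{-Q|\Lambda|/q}\le e^{-nQ}$. So a uniform seed is good except with probability $2^Q2^{nQ}e^{-nQ}\le2^{-Q}$.

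Given $\sigma$ and a root key $\kappa$, call $u\in\{0,1\}^n$ *blocked* if it hits $\Gamma(\kappa_{v1})$ for some $v$ with $v0\preceq u$. Let $b(u)\in\{-1,1\}$ encode the first bit of $\kappa_u$. Define
$$c_{\sigma,\kappa}(\sigma',u)=\begin{cases}b(u)&\text{if }\sigma'=\sigma\text{ and }u\text{ is not blocked,}\\-1&\text{otherwise.}\end{cases} \tag{4}$$
The class $\mathcal C_n$ consists of all $c_{\sigma,\kappa}$ with $\sigma$ good. No algorithm below needs to recognize good seeds.

**Lemma 3.4** *The class $\mathcal C$ has an efficient rule generator.*

**Proof:** Put $\gamma=1/(8n^2Q)$ and let $S$ be a list of $m$ points, counted with multiplicity. For a seed $\sigma$ and a node $v$, let $S_v$ be the sublist of points $(\sigma,u)$ with $v\preceq u$. Let $\Lambda_v$ be the set of pairs in $[B]\times\mathbb F$ that are hit by fewer than $\gamma m$ points of $S_{v0}$. Then
$$\text{at most }Q\gamma m=m/(8n^2)\text{ points of }S_{v0}\text{ hit }\Lambda_v. \tag{5}$$

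Form the following rules, where $\sigma$ ranges over the seeds occurring in $S$ and $v$ over the nodes with $S_{v0}$ nonempty.

- **(a)** Label all points $-1$. Also, for each $\sigma$, label $-1$ all points whose seed differs from $\sigma$.
- **(b)** For each point and each sign, give that sign to all copies of the point.
- **(c)** For each $\sigma$, $v$ and pair in $[B]\times\mathbb F$, label $-1$ the points of $S_{v0}$ that hit the pair.
- **(d)** For each $\sigma$ and $v$ with $|\Lambda_v|<nq$, and each $\kappa'$ with $\Gamma(\kappa')\subseteq\Lambda_v$, take the points of $S_{v1}$ that hit no $\Lambda_w$ with $w0\preceq v$. Label them by (4), assuming that $\kappa_{v1}=\kappa'$ and that no $w$ with $w0\preceq v$ blocks them.

Rule (d) is well defined. Indeed, if $v1\preceq u$ and $w0\preceq u$, then either $w0\preceq v$ or $v1\preceq w$. In the second case $\kappa_{w1}$ is determined by $\kappa_{v1}$, as is $b(u)$.

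Let $\mathcal R(S)$ consist of those rules above that label at least $\gamma m$ points. In (d) we have $\sqrt{n|\Lambda_v|}<\sqrt{4n^4B}<B$, so Lemma 3.2 finds all the keys $\kappa'$. Thus $\mathcal R(S)$ can be listed in time $\mathrm{poly}(n,m)$. We can take $\ell=O(\log(nM))$, and then (1) holds for some $M=\mathrm{poly}(n,1/\epsilon)$.

Fix $c=c_{\sigma,\kappa}\in\mathcal C_n$, and suppose that $c$ agrees with no rule of types (a)–(c) in $\mathcal R(S)$. Then:

- at least $m/2$ points have seed $\sigma$;
- every point has fewer than $\gamma m$ copies;
- $\Gamma(\kappa_{w1})\subseteq\Lambda_w$ for every internal node $w$.

Walk down from the root, always moving to the child with the longer sublist. The walk starts with at least $m/2$ points and ends with fewer than $m/4$. So it passes a node $v$ with $|S_{v0}|,|S_{v1}|\ge m/(4n)$.

By (5), at least $m/(8n)$ points of $S_{v0}$ fail to hit $\Lambda_v$. They include at least $1/(8n\gamma)\ge Q$ distinct strings. As $\sigma$ is good, $|\Lambda_v|<nq$. Hence rule (d) is formed with $\kappa'=\kappa_{v1}$. The assumptions it makes are true, so it agrees with $c$. Finally, $S_{v1}$ is contained in $S_{w0}$ whenever $w0\preceq v$. By (5), the rule labels at least $m/(4n)-n\cdot m/(8n^2)\ge\gamma m$ points. □ (Lemma 3.4)

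Let $\mathcal B_{\sigma,\kappa}$ be the following distribution of examples. The point is $(\sigma,u)$ with $u$ uniform. The label is $b(u)$ if $u$ is not blocked, and a fresh uniform sign if it is.

**Lemma 3.5** *For uniform $\sigma$ and $\kappa$, polynomially many examples from $\mathcal B_{\sigma,\kappa}$ are indistinguishable from the same points with independent uniform labels.*

**Proof:** Let the number of examples be $N$. Their strings are distinct except with probability $N^2/2^n$. In hybrid $i$, the $i$ lexicographically smallest strings receive fresh uniform labels, and the others are labeled as in $\mathcal B_{\sigma,\kappa}$. We compare hybrids $i-1$ and $i$. Let $u$ be the $i$-th smallest string.

Whether $u$ is blocked depends only on $\sigma$ and on keys of nodes all of whose leaves are larger than $u$. The same holds for the label distribution of each string larger than $u$. Every such node lies in the subtree of a sibling of the path to $u$. Hence both hybrids can be generated efficiently from the $n+1$ keys in Lemma 3.1, and $\kappa_u$ is used only for the label of $u$.

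If these keys are independent and uniform, then the label of $u$ is an independent uniform sign whether or not $u$ is blocked, and the two hybrids coincide. Applying Lemma 3.1 with a random $i$ proves the claim. □ (Lemma 3.5)

We now obtain Massart noise by rejection sampling. Draw from $\mathcal B_{\sigma,\kappa}$, keep a positive example with probability $\eta$, and keep a negative one with probability $1-\eta$. In the resulting distribution an unblocked point always has its correct label. A blocked point has the wrong label $+1$ with probability exactly $\eta$. This is Massart noise of rate $\eta$ for $c_{\sigma,\kappa}$.

Let $\beta$ be the fraction of blocked strings. An example is kept with probability at least $\eta$, so $\mathrm{OPT}\le(\beta\eta/2)/\eta\le\beta$. For fixed $\kappa$ and uniform $\sigma$, each string is blocked with probability at most $nB/q\le1/(2n)$, and these events are pairwise independent. By Chebyshev's inequality, $\beta\le1/n$ except with probability $2n2^{-n}$.

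Suppose that an algorithm achieves error $\eta-n^{-a}$ as in the statement. Given a source of examples, apply the rejection step, run the algorithm within its time bound, and estimate the error of its hypothesis to within $n^{-a}/3$ on further kept examples. Accept if the estimate is below $\eta-n^{-a}/2$.

On $\mathcal B_{\sigma,\kappa}$ with uniform $\sigma,\kappa$, this test accepts with probability at least $2/3-o(1)$. If the source has uniform labels, then the kept labels are independent of the points and positive with probability $\eta$. Every hypothesis then has error at least $\eta$, and the test accepts with probability $o(1)$. This contradicts Lemma 3.5. □ (Theorem 3.3)

Theorem 1.1 follows from Theorem 3.3 and Lemma 2.3. The proof uses the one-way function and the adversary only as black boxes, so it holds relative to every oracle.

## 4 Optimality of the Separation Relative to an Oracle

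We first describe the oracle. A *table* $R$ has two kinds of cells for each $\lambda\ge1$. For $a\in\{0,1\}^\lambda$ there is a cell holding $g(a)\in\{0,1\}^\lambda$. For $u,v\in\{0,1\}^\lambda$ there is a cell holding a bit $\phi(u,v)$. All entries are independent and uniform. The oracle $O_R$ decides a PSPACE-complete language and answers the queries
$$\mathrm{gen}(a)=g(a),\qquad\mathrm{left}(a,v)=\phi(g(a),v),\qquad\mathrm{right}(u,b)=\phi(u,g(b)).$$
Each query *probes* at most two cells. The cell $\phi(u,v)$ is probed only after a $g$-cell with value $u$ or $v$.

A *partial table* $K$ is a finite set of cells with values. The *$K$-run* of a randomized procedure is its execution on a uniformly random table extending $K$. For a polynomial-time procedure, probabilities of events such as acceptance or probing a given cell in the $K$-run can be computed from $K$ in polynomial space, with no access to $R$.

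Examples may depend on the oracle arbitrarily, like the auxiliary input in [30]. We therefore need tail bounds strong enough for a union bound over all samples. We obtain them by the moment method, as in [21].

**Lemma 4.1** *Let a randomized procedure probe at most $T$ cells, and let $F(R)$ be its acceptance probability on table $R$. Suppose that for every $K'$ extending $K$ by at most $kT$ cells, the $K'$-run accepts with probability at most $\alpha$. Then, for a uniform $R$ extending $K$, $\Pr[F(R)\ge\beta]\le(\alpha/\beta)^k$.*

**Proof:** Execute the procedure $k$ times on the same $R$ with independent coins. Conditioned on the earlier executions, each execution is a $K'$-run for some $K'$ as in the statement. Thus $\mathbf E[F^k]\le\alpha^k$, and Markov's inequality applies. □

The encryption scheme has secret key $a$ and public key $u=g(a)$. To encrypt a bit, choose $b$ and send $v=g(b)$ together with the bit masked by $\phi(u,v)$. The sender computes the mask with $\mathrm{right}$ and the receiver with $\mathrm{left}$.

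**Lemma 4.2** *With probability 1 over $R$, for all large $\lambda$, no $O_R$-circuit of size $2^{\lambda/10}$ predicts $\phi(u,v)$ from $(u,v)=(g(a),g(b))$ with probability $1/2+2^{-\lambda/10}$, where $a,b\in\{0,1\}^\lambda$ are uniform.*

**Proof:** Fix a circuit. The prediction game probes $T=O(2^{\lambda/10})$ cells. Let $k=\lceil2^{\lambda/2}\rceil$ and let $K'$ have at most $kT$ cells.

Consider an ideal game. Choose $u,v$ uniformly and run the circuit on a random extension of $K'$. Only then choose $a,b$ and the bit $w$ to be predicted. The circuit wins with probability $1/2$. Overwriting $g(a)=u$, $g(b)=v$ and $\phi(u,v)=w$ couples this game to the $K'$-run of the real game. The coupling fails only if $a=b$, or one of the three cells lies in $K'$ or was probed by the circuit.

Since $a,b$ are independent of the circuit's execution, the failure events involving them have probability $O(kT2^{-\lambda})$. The cell $\phi(u,v)$ causes a failure only if it lies in $K'$, or some $g$-cell in $K'$ or freshly probed has value $u$ or $v$. This also has probability $O(kT2^{-\lambda})$.

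Apply Lemma 4.1 with $K=\emptyset$ and $\alpha=1/2+O(2^{-0.4\lambda})$. The circuit has the stated success for a fraction $\exp(-\Omega(2^{0.4\lambda}))$ of tables. There are $\exp(O(2^{0.2\lambda}))$ circuits. A union bound and the Borel–Cantelli lemma finish the proof. □

It follows that $g$ is one-way, because any preimage of $u$ gives access to $\phi(u,v)$.

We turn to the structure theorem. Its main difficulty is a mismatch of scales. A list of $M$ points can carry more than $M$ bits of information about the table, so we must control cells that the learner probes with probability well below $1/M$. Yet by (1), rules must have descriptions much shorter than $M$. Lemma 4.5 below shows that tests with short descriptions can control such rare events.

**Theorem 4.3** *With probability 1 over $R$, every class that is efficiently PAC learnable relative to $O_R$ has an efficient rule generator relative to $O_R$.*

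**Proof:** There are countably many oracle machines, so it suffices to fix a machine $\mathcal L$ and prove the claim, with probability 1, for all classes that $\mathcal L$ learns.

For integers $d,s\le t$, define a procedure $\mathcal A$ that takes $t$ labeled examples. It runs $\mathcal L$ on the first $t-1$ of them with accuracy and confidence parameters $1/20$, and evaluates the hypothesis on the last point. If this does not produce a prediction within $t-1$ steps, it predicts $+1$. It accepts if the prediction equals the last label. On every table, $\mathcal A$ probes at most $T=2t$ cells, out of a fixed set of at most $2^{2t+2}$.

If $\mathcal L$ efficiently learns $\mathcal C$ relative to $O_R$ and $t$ is at least a suitable polynomial in $d,s$, then
$$\mathcal A\text{ accepts with probability at least }0.9 \tag{6}$$
on table $R$, for independent examples from any distribution labeled by any $c\in\mathcal C$ of size at most $s$.

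Throughout, $t$ is sufficiently large. We make no attempt to optimize the exponents, and set
$$\tau=\frac1{20t^3},\quad\gamma=\frac\tau2,\quad\ell=t^{11},\quad M=t^{26},\quad k=t^{28},\quad\theta=t^{-30},\quad\theta_0=\frac{\theta}{tM^{30}}.$$
Then (1) holds whenever $t\ge1/\epsilon$. An *instance* consists of $d,s\le t$, a list $S=(x_1,\dots,x_m)$ of points in $\{0,1\}^d$ with $1\le m\le M$, and a labeling $y\in\{-1,1\}^m$. For each $t$ there are at most $2^{2t^{27}}$ instances.

Fix $d,s,S$ and let $\Omega=[m]\times\{-1,1\}$, where $(i,b)$ stands for the example $\langle x_i,b\rangle$. Let $\nu_0$ be the uniform distribution on $\Omega$. On examples from $\nu_0$, the procedure $\mathcal A$ accepts with probability exactly $1/2$, whatever the table.

We build a partial table $K(S)$ by reading the likely queries of $\mathcal A$, following [22,4]. Start with all $g$-cells with $2^\lambda\le2T/\theta_0$. While the $K$-run of $\mathcal A$ on examples from $\nu_0$ probes some cell outside $K$ with probability at least $\theta_0$, read the first such cell from $R$ and add it to $K$. No labels are used. Conditioned on $K(S)=K$, the table $R$ is a uniform extension of $K$.

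**Lemma 4.4** *With probability 1 over $R$, for all large $t$ and all instances, $K(S)$ can be computed in time $\mathrm{poly}(t)$ relative to $O_R$.*

**Proof:** The next cell can be found with the PSPACE oracle. We check that it can be read. This is clear for a $g$-cell, and for a cell $\phi(u,v)$ such that $u$ or $v$ is the value of a $g$-cell in $K$. Any other cell $\phi(u,v)$ is probed only after a $g$-cell outside $K$ returns $u$ or $v$. This requires $2^\lambda>2T/\theta_0$ and has probability at most $2T2^{-\lambda}<\theta_0$. Such a cell is never selected.

To bound the number of steps, consider an independent execution of $\mathcal A$ on the same table with examples from $\nu_0$. Conditioned on the current $K$, it probes the next selected cell with probability at least $\theta_0$. It probes at most $T$ cells in total. So from any stage the expected number of remaining steps is at most $T/\theta_0$.

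Each block of $\lceil2T/\theta_0\rceil$ steps therefore ends the process with conditional probability at least $1/2$. More than $k$ blocks are needed with probability at most $2^{-k}$. Since $\sum_t2^{2t^{27}}2^{-t^{28}}$ converges, the Borel–Cantelli lemma applies. □ (Lemma 4.4)

Write $K=K(S)$. For $\omega\in\Omega^t$, let $\mathrm{acc}(\omega)$ be the probability that the $K$-run of $\mathcal A$ on $\omega$ accepts. For a cell $e\notin K$ that $\mathcal A$ can probe, let $\pi_e(\omega)$ be the probability that this run probes $e$. For an array $Z$ over $\Omega$ with $t$ rows and $t^2$ columns, let $U_e(Z)$ be the average of $\pi_e(\omega)$ over all ways of choosing $\omega_j$ from row $j$, for $j=1,\dots,t$.

A *test* is a function $\Omega\to[0,1]$ of one of two forms:

- the function $\mathrm{acc}$, with all arguments but one fixed;
- the indicator of $U_e(Z)\ge\theta/2$, with $e$ and all entries of $Z$ but one fixed.

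The number of tests is at most $t(2M)^t+2^{2t+2}t^3(2M)^{t^3}\le2^{t^4-1}$. Call a distribution $\nu$ on $\Omega$ *balanced* if $|\mathbf E_\nu f-\mathbf E_{\nu_0}f|\le\tau$ for every test $f$.

**Lemma 4.5** *If $\nu$ is balanced, then the $K$-run of $\mathcal A$ on examples from $\nu$ accepts with probability at most $0.55$, and probes each cell outside $K$ with probability less than $\theta$.*

**Proof:** Change the distribution of the $t$ examples from $\nu_0$ to $\nu$ one at a time. Each change moves the acceptance probability by at most $\tau$. This proves the first claim.

Suppose that $e\notin K$ is probed with probability at least $\theta$. For $J\subseteq[t]$ and $a\in\Omega^J$, let $\pi(a)$ be the mean of $\pi_e$ when the coordinates in $J$ equal $a$ and the others are drawn from $\nu$. As in the passage to a spread family in [1], choose $J$ and $a$ to maximize $\pi(a)t^{-|J|}$. The empty assignment gives at least $\theta=t^{-30}$, so $\pi(a)\ge\theta$ and $|J|\le30$. Moreover, every extension $a'$ of $a$ to $j$ further coordinates satisfies
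$$\pi(a')\le t^j\pi(a). \tag{7}$$

Form an array $Z$ in which each row $j\in J$ is constantly $a_j$. Fill the other rows, which we call *free*, with independent samples from $\nu$. Then $\mathbf E\,U_e(Z)=\pi(a)$.

To bound the second moment, make two independent uniform selections of one column in each free row. The probability that they coincide exactly on a given set $J'$ of free rows is at most $t^{-2|J'|}$. In that case the expected product of the two values of $\pi_e$ is $\mathbf E[\pi(a')^2]$, where $a'$ extends $a$ by samples from $\nu$ on $J'$. By (7), this is at most $t^{|J'|}\pi(a)\,\mathbf E[\pi(a')]=t^{|J'|}\pi(a)^2$. Therefore
$$\mathbf E[U_e(Z)^2]\le\pi(a)^2\sum_{J'}t^{-|J'|}\le(1+1/t)^t\pi(a)^2\le3\pi(a)^2.$$
The Paley–Zygmund inequality gives $\Pr[U_e(Z)\ge\theta/2]\ge1/12$.

Now fill the free rows from $\nu_0$ instead. By the construction of $K$, the mean of $\pi_e$ under $\nu_0^t$ is below $\theta_0$. Fixing at most 30 coordinates multiplies this mean by at most $|\Omega|^{30}\le(2M)^{30}$. By Markov's inequality,
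$$\Pr[U_e(Z)\ge\theta/2]\le2(2M)^{30}\theta_0/\theta=2^{31}/t<1/100.$$

We can pass from one experiment to the other by changing the distribution of at most $t^3$ entries, one at a time. As $\nu$ is balanced, the two probabilities differ by at most $t^3\tau=1/20$. This is less than $1/12-1/100$, a contradiction. □ (Lemma 4.5)

For a labeling $y$, let $Y=\{(i,y_i):i\in[m]\}\subseteq\Omega$.

**Lemma 4.6** *With probability 1 over $R$, the following holds for all large $t$ and all instances. If, on table $R$, the procedure $\mathcal A$ accepts with probability at least $0.9$ for every distribution supported on $Y$, then no distribution supported on $Y$ is balanced.*

**Proof:** Fix an instance and condition on $K(S)=K$. The tests are now determined. If some balanced distribution is supported on $Y$, choose one such $\nu$ as a function of the instance and $K$.

Let $K'$ extend $K$ by at most $kT$ cells. The $K'$-run and the $K$-run on examples from $\nu$ can be coupled to agree until one of the added cells is probed. By Lemma 4.5, the $K'$-run accepts with probability at most $0.55+kT\theta\le0.6$.

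By Lemma 4.1, the probability over $R$ that $\mathcal A$ accepts on $\nu$ with probability at least $0.9$ is at most $(2/3)^k$. This bounds the probability that the instance violates the lemma. Since $\sum_t2^{2t^{27}}(2/3)^{t^{28}}$ converges, the Borel–Cantelli lemma applies. □ (Lemma 4.6)

We can now define the rules. Let $\mathcal G$ be the set of functions $\pm(f-\mathbf E_{\nu_0}f)$, where $f$ is a test. For each average $\psi$ of $t^7$ members of $\mathcal G$, with repetitions allowed, define a rule by
$$p_i=\begin{cases}b&\text{if }\psi(i,b)\ge\tau/2\text{ and }\psi(i,-b)<\tau/2,\\0&\text{if there is no such }b.\end{cases}$$
Let $\mathcal R(S)$ consist of those rules with $|p|\ge\gamma m$. There are at most $2^{t^4\cdot t^7}=2^\ell$ of them.

Fix a table $R$ satisfying Lemmas 4.4 and 4.6, and a class $\mathcal C$ that $\mathcal L$ efficiently learns relative to $O_R$. Choose $t=\mathrm{poly}(d,s,1/\epsilon)$ large enough for (1), (6) and both lemmas. The threshold in the lemmas is a constant depending on $R$ and $\mathcal L$, and is built into the algorithm. Given $K(S)$, the rules can be enumerated and evaluated in polynomial space. So the maximization in Definition 2.2 takes polynomial time relative to $O_R$.

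It remains to show that each $c\in\mathcal C$ of size at most $s$ agrees with some rule. Let $y_i=c(x_i)$. By (6) and Lemma 4.6, for every distribution $\nu$ on $Y$ some member of $\mathcal G$ has mean greater than $\tau$ under $\nu$. We use the minimax theorem followed by sampling, as in the proof of the hard-core lemma [20].

The minimax theorem gives a distribution over $\mathcal G$ whose mean function exceeds $\tau$ at every element of $Y$. Let $\psi$ be the average of $t^7$ independent samples from it. By Hoeffding's inequality, $\psi$ falls below $\tau/2$ somewhere on $Y$ with probability at most $M\exp(-t^7\tau^2/8)<1$. Fix a $\psi$ for which this does not happen.

The set $W=\{\omega\in\Omega:\psi(\omega)<\tau/2\}$ is disjoint from $Y$. Since $\psi\ge-1$ and $\mathbf E_{\nu_0}\psi=0$,
$$0\ge-\nu_0(W)+(1-\nu_0(W))\,\tau/2.$$
Thus $\nu_0(W)\ge\tau/3$ and $|W|\ge2m\tau/3\ge\gamma m$. Each element of $W$ has the form $(i,-y_i)$. The rule defined by $\psi$ labels exactly these positions $i$, and gives each the label $y_i$. It belongs to $\mathcal R(S)$ and agrees with $c$. □ (Theorem 4.3)

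Theorem 1.2 follows by choosing a table that satisfies Lemma 4.2 and Theorem 4.3, and applying Lemma 2.3, whose proof relativizes.

**Corollary 4.7** *Relative to the oracle of Theorem 1.2, for every rational $\eta\in(0,1/2)$, all efficiently PAC learnable classes are efficiently learnable to error $\eta+\epsilon$ under Massart noise of rate $\eta$, and some such class is not efficiently learnable to error $\eta-1/\mathrm{poly}(d)$.*

**Proof:** The first part is Theorem 1.2. For the second, apply the relativized Theorem 1.1 to the one-way function $g$. □

## 5 Concluding Remarks

The noise rate $\eta$, at which the general algorithms for Massart noise stop, is also the exact limit of what one-way functions and public-key encryption can prove by relativizing arguments. A lower bound above $\eta$ for a PAC learnable class, such as the one conjectured for parities, requires a more structured assumption or a non-relativizing technique.

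Both theorems concern random examples, and Theorem 1.2 makes no claim about membership queries with persistent noise. Its proof also needs the noise-free learner to succeed on every reweighting of a sample, so it does not cover learners for a fixed distribution. It would be interesting to know whether one-way functions also separate distribution-free learning to error $\mathrm{OPT}+\epsilon$ under Massart noise from agnostic learning.
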